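# Minimax Kernel Methods for Policy Evaluation: Uniform Rates That Do Not Depend on the Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the minimax sup-norm exponents for the four kernel treatment effects studied by Singh, Xu, and Gretton. Under a source condition of order $c$, their rate for the dose response is $n^{-\frac12\frac{c-1}{c+1}}$. They later sharpened it to $n^{-\frac12\frac{c-1}{c+1/b}}$, where $b$ is the spectral decay of treatment and covariates jointly. We show that no assumption on the spectrum of the covariates is needed, even without a lower bound on the propensity. The optimal exponent is
$$\min\left\{\frac{c-1}{2c},\ \frac{b_1(c-1)+2a_1}{2(b_1c+1)}\right\},$$
where $b_1$ and $a_1$ describe the spectrum and the entropy of the treatment alone. For a bounded Euclidean treatment and a standard kernel, it equals $(c-1)/(2c)$ whatever the covariates are. Our estimator chains together regressions with different amounts of regularization. We prove matching lower bounds for all four effects. We also show that linear plug-in estimators lose a power of $n$ when $0<a_1<1/2$ and $b_1>1$, and we give a version that adapts to unknown smoothness.

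## 1 Introduction

### 1.1 Motivation

A policymaker who reads a dose off an estimated curve needs the whole curve to be accurate. Singh, Xu, and Gretton [16, 17] provide such sup-norm guarantees for treatments $D$ and covariates $X$ in general spaces. They regress the outcome $Y$ on $(D,X)$ in a reproducing kernel Hilbert space (RKHS), and then average over $X$. Their analysis bounds the error of the curve by the RKHS norm error of the entire regression, so the rate deteriorates as the covariates become more complex. Must an analyst pay for covariates that are averaged out? What is the best possible rate in this model, and does the plug-in estimator reach it?

### 1.2 Contribution

**Conceptual.** The source condition on the joint regression already implies a rate governed by the arguments of the causal function alone. We need no quantitative overlap, no smoothness of the propensity, and no spectral condition on the covariates that are averaged out.

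**Algorithmic.** We split each re-weighting into coarse and fine increments, and regularize each increment differently. The estimator is computed from kernel matrices, without sample splitting.

**Statistical.** We improve all four parts of [16, Theorem 2.3] and their refinement in [17], and we allow every $c>1$ (Theorem 2.2). The new exponents are minimax (Theorem 2.3). Over an open set of parameters, no linear plug-in estimator attains them (Theorem 2.4). Our estimator speeds up automatically when the design is favorable, and it can be tuned from data (Theorem 2.5).

### 1.3 Chained adjustment

The dose response is $\langle\gamma_0,\psi_d\rangle$, where $\gamma_0$ is the regression and $\psi_d$ embeds a re-weighting. Estimating one such inner product calls for little regularization. Estimating exponentially many calls for more. We therefore write $\psi_d$ as a sum of increments between successively finer nets. The long increments are few, so we regularize them lightly. The numerous increments are short, so heavy regularization causes little bias.

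The resulting error is a sum of entropy numbers. We bound them through the inequality $T\preceq T_1\otimes I$ between the joint covariance operator and that of the treatment. This step removes the covariates.

### 1.4 Related work

The closest work is [16] and its journal version [17], which has the best uniform rates that we know of in this model. Those rates come from RKHS norm bounds for regressions and conditional mean embeddings, which are optimal for that norm [1, 5, 12]. Faster rates must therefore avoid it. Conditional expectation operators that are bounded but not Hilbert-Schmidt, which we also allow, appear in [18].

Kim and Wang [10] obtain integrated and pointwise rates that depend on the treatment space alone. They need no source condition, but they bound the conditional treatment density from below. They remark that it is unclear whether the rates of [17] adapt to the treatment spectrum. We show that the optimal rates in that model do, with no density bound.

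The benefit of undersmoothing for a linear functional is well known. See [3] for the modulus of continuity, [14] for a single causal functional without strict overlap, and [22] for pointwise and uniform bounds on kernel ridge regression. Near-optimal linear recovery under a broad family of norms, for a known observation operator and signal set, is developed in [9]. Here both are determined by the unknown design.

We borrow chaining from [4], greedy nets from [6], and the tuning principle from [11]. Several regularization levels are combined for operator learning in [8]. The localization step in our lower bound follows an idea from the duality of entropy numbers [19].

## 2 Treatment effect

### 2.1 Learning problem

Let $Y^{(d)}$ be the potential outcome at treatment value $d$, and let $V$ be a covariate of special interest.

**Definition 2.1** (Treatment effects [16]).

1. $\theta_0^{ATE}(d):=\mathbb E[Y^{(d)}]$.
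2. $\theta_0^{DS}(d):=\mathbb E_{\tilde{\mathbb P}}[Y^{(d)}]$, for a second population $\tilde{\mathbb P}$.
3. $\theta_0^{ATT}(d,d'):=\mathbb E[Y^{(d')}\mid D=d]$.
4. $\theta_0^{CATE}(d,v):=\mathbb E[Y^{(d)}\mid V=v]$.

We observe $n\ge2$ i.i.d. copies of $(Y,W)$, where $W=(D,X)$, or $W=(D,V,X)$ for CATE. For DS we also observe an independent sample of $\tilde n$ covariates from $\tilde{\mathbb P}$. We write $z$ for the argument of an effect, and $\|\cdot\|_\infty$ for the supremum over $z$.

### 2.2 Identification

**Assumption 2.1** (Selection on observables). We have $Y=Y^{(D)}$ and $\{Y^{(d)}\}\perp\!\!\!\perp D\mid X$, and the conditional treatment density $\pi(d|x)$ is positive. For CATE, read $(V,X)$ for $X$. For DS, the two populations share the law of $Y$ given $W$.

Let $\mathcal H_{\mathcal D},\mathcal H_{\mathcal V},\mathcal H_{\mathcal X}$ be RKHSs with bounded kernels, and write $\phi$ for each feature map. Let $\mathcal H$ be the tensor product over the components of $W$, and set $\gamma_0(w):=\mathbb E[Y|W=w]$. Denote the means of $\phi(X)$ under $\mathbb P$, $\tilde{\mathbb P}$, $\mathbb P(\cdot|d)$, and $\mathbb P(\cdot|v)$ by $\mu_x$, $\tilde\mu_x$, $\mu_x(d)$, and $\mu_x(v)$.

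**Theorem 2.1** (Representation [16, Theorems 2.1 and 2.2]). If Assumption 2.1 holds and $\gamma_0\in\mathcal H$, then $\theta_0(z)=\langle\gamma_0,\psi_z\rangle$. For the four effects in order, $\psi_z$ is
$$\phi(d)\otimes\mu_x,\qquad \phi(d)\otimes\tilde\mu_x,\qquad \phi(d')\otimes\mu_x(d),\qquad \phi(d)\otimes\phi(v)\otimes\mu_x(v).$$

### 2.3 Algorithm

Let $\hat T:=\frac1n\sum_i\phi(W_i)\otimes\phi(W_i)$. Given $c>1$, set $s:=(c-1)/2$ and $J:=\lceil\log_2n\rceil$. For $0\le j\le J$, define
$$N_j:=2^{2^j-1},\qquad \lambda_j:=(2^j/n)^{1/c},\qquad h_j(t):=\min\{t^s,\ \lambda_j^{c/2}t^{-1/2}\},\qquad q_j(t):=\frac{1\{t>\lambda_j\}}{t},$$
with $h_j(0)=q_j(0)=0$. The two branches of $h_j$ cross at $\lambda_j$. The first measures bias, and the second measures noise after a union bound over level $j$.

We round each $d$ to the first member of a fixed dense sequence whose feature is within $1/n$ of $\phi(d)$, and likewise for $v$. Under the assumptions below this moves $\theta_0$ by $O(1/n)$. From now on, $z$ therefore ranges over an enumerated countable set.

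**Algorithm 2.1** (Chained adjustment). The inputs are a sample $(Y_i,W_i)$, an exponent $c$, and vectors $\hat\psi_z$ in the unit ball of $\mathcal H$.

1. For each $j$, equip $\hat\Psi:=\{0\}\cup\{\hat\psi_z\}$ with the seminorm $\|h_j(\hat T)\,\cdot\|$.
2. Build a net of $N_j$ points, with repetition allowed. Start from $0$, and repeatedly add the first point whose distance to the net is at least half the supremum of such distances.
3. Let $\Pi_j(z)$ be the first net point nearest to $\hat\psi_z$, so that $\Pi_0(z)=0$. Return
$$\hat\theta(z):=\sum_{j=1}^J\frac1n\sum_{i=1}^n\big\langle\phi(W_i),\,q_j(\hat T)\{\Pi_j(z)-\Pi_{j-1}(z)\}\big\rangle\,Y_i .$$

The formula also makes sense for outcomes in a Hilbert space, so it can estimate conditional mean embeddings.

**Algorithm 2.2** (Estimation of treatment effects).

1. Estimate $\mu_x$ and $\tilde\mu_x$ by sample means.
2. Estimate $\mu_x(d)$ by Algorithm 2.1 with sample $(\phi(X_i),D_i)$, exponent $c_1$, and vectors $\phi(d)$. Project the result onto the unit ball. Estimate $\mu_x(v)$ likewise, with $V$ and $c_2$.
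3. Substitute these estimates into $\psi_z$ to obtain $\hat\psi_z$. Run Algorithm 2.1 on $(Y_i,W_i)$ with exponent $c$.

Appendix A gives the kernel matrix form. Appendix D chooses the exponents from data.

### 2.4 Consistency

Let $T,T_1,T_2$ be the uncentered covariance operators of $\phi(W),\phi(D),\phi(V)$. Put $s_\ell:=(c_\ell-1)/2$.

**Assumption 2.2** (Regularity). The spaces $\mathcal D,\mathcal V,\mathcal X$ are Polish, the kernels are continuous and bounded by one, and $|Y|\le1$.

**Assumption 2.3** (Smoothness).

1. $\gamma_0=T^sg$, with $c>1$ and $\|g\|^2\le\zeta$.
2. For ATT, $\mu_x(d)=G_1^*T_1^{s_1}\phi(d)$, with $c_1>1$ and $\|G_1\|_{op}^2\le\zeta$.
3. For CATE, $\mu_x(v)=G_2^*T_2^{s_2}\phi(v)$, with $c_2>1$ and $\|G_2\|_{op}^2\le\zeta$.

After rescaling, these follow from Assumptions 2.3–2.7 of [16], which further require $c,c_1,c_2\le2$ and Hilbert-Schmidt $G_1,G_2$.

For a subset $B$ of a Hilbert space, let $\epsilon_k(B)$ be the infimum of the radii at which $2^{k-1}$ balls cover $B$.

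**Assumption 2.4** (Size of the arguments). For some $A\ge1$, $b_\ell\ge1$, and $a_\ell\ge0$:

1. The $i$-th eigenvalue of $T_1$ is at most $Ai^{-b_1}$, and $\epsilon_k(\phi(\mathcal D))\le Ak^{-a_1}$.
2. For CATE, the same holds for $T_2$ and $\phi(\mathcal V)$, with exponents $b_2$ and $a_2$.

This assumption excludes nothing. It always holds with $b_\ell=1$ and $a_\ell=0$, because the traces and the feature norms are at most one. Define
$$r(c,b,a):=\min\left\{\frac{c-1}{2c},\ \frac{b(c-1)+2a}{2(bc+1)}\right\}.$$
The first entry is the minimum exactly when $a\ge\frac{c-1}{2c}$. Let $\rho_n(c,b,a):=n^{-r(c,b,a)}$, multiplied by $\log n$ if $a=\frac{c-1}{2c}$. Unless stated otherwise, constants depend only on the exponents, $A$, and $\zeta$.

**Theorem 2.2** (Consistency). Suppose Assumptions 2.1–2.4 hold. Then Algorithm 2.2 satisfies

1. $\mathbb E\|\hat\theta^{ATE}-\theta_0^{ATE}\|_\infty\le C\rho_n(c,b_1,a_1)$.
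2. $\mathbb E\|\hat\theta^{DS}-\theta_0^{DS}\|_\infty\le C\{\rho_n(c,b_1,a_1)+\tilde n^{-1/2}\}$.
3. $\mathbb E\|\hat\theta^{ATT}-\theta_0^{ATT}\|_\infty\le C\{\rho_n(c,b_1,a_1)+\rho_n(c_1,b_1,a_1)\}$.
4. $\mathbb E\|\hat\theta^{CATE}-\theta_0^{CATE}\|_\infty\le C\{\rho_n(c,b_1,a_1)+\rho_n(c,b_2,a_2)+\rho_n(c_2,b_2,a_2)\}$.

If the $i$-th eigenvalue of $T$ is at most $Ai^{-b}$ with $b\ge1$, then the terms containing $c$ may instead be replaced by $\rho_n(c,b,a)$. Here $a=a_1$, or $a=\min(a_1,a_2)$ for CATE.

The exponent in [16] is $r(c,1,0)$, and the exponent in [17] is $r(c,b,0)$. Theorem 2.2 thus contains both sets of rates, and it improves them in two separate ways. The treatment's decay $b_1$ may replace the joint decay $b$. Positive entropy exponents then improve every nonparametric term strictly.

### 2.5 Optimality

Fix the exponents, $A$, and $\zeta>0$. The *worst-case risk* of a procedure is the supremum of $\mathbb E\|\hat\theta-\theta_0\|_\infty$ over all spaces, kernels, and laws satisfying Assumptions 2.1–2.4. The procedure may use the kernels and all of the constants.

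**Theorem 2.3** (Minimax lower bound). Take any of the four effects, and any term $\rho_n(c',b_\ell,a_\ell)$ of its bound in parts 1–4 of Theorem 2.2.

1. If $b_\ell>1$, or $a_\ell=0$, or $a_\ell\ge\frac{c'-1}{2c'}$, then every procedure has worst-case risk at least $C^{-1}n^{-r(c',b_\ell,a_\ell)}$.
2. Otherwise, its worst-case risk is at least $n^{-r(c',b_\ell,a_\ell)-o(1)}$.
3. For DS, its worst-case risk is also at least $C^{-1}\tilde n^{-1/2}$.

So the exponents are always exact. Apart from case 2 and the threshold $a_\ell=\frac{c'-1}{2c'}$, the rates are exact up to constants.

Call an estimator of $\theta_0^{ATE}$ a *linear plug-in* if it equals $\sum_iY_iv_i$, where the functions $v_i\in\mathcal H_{\mathcal D}$ depend only on $W_1,\dots,W_n$. This covers the estimator of [16, 17] with any penalty or spectral filter chosen without the outcomes.

**Theorem 2.4** (Linear plug-ins are suboptimal). Let $b_1>1$ and $0<a_1<1/2$. Every linear plug-in has worst-case risk at least
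$$C^{-1}n^{-r'}(\log n)^{-a_1},\qquad r':=\frac{b_1(c-1)}{2(b_1c+1-2a_1)}<r(c,b_1,a_1).$$

Algorithm 2.1 is linear in the outcomes too. It escapes this bound because its output need not lie in $\mathcal H_{\mathcal D}$.

### 2.6 Adaptation

A particular design may permit a faster rate than the worst one. Fix the kernels, the law of $W$, and the vectors $\psi_z$. Let $\mathcal R_n$ be the minimax sup-norm risk of an analyst who is told all of these, taken over laws of $Y$ given $W$ that satisfy Assumptions 2.2 and 2.3(1).

**Theorem 2.5** (Adaptation). Suppose Assumptions 2.1–2.4 hold, and allow constants to depend on the kernels and the design.

1. Suppose every $\psi_z$ is orthogonal to $\ker T$, and $\mathcal R_n=O(n^{-r})$ for some $r\in(0,1/2)$. Then the terms containing $c$ in Theorem 2.2 may be replaced by $n^{-r}\log n$.
2. Suppose $\mathcal H_{\mathcal D}$ is the Sobolev space of order $m>p/2$ on $[0,1]^p$, and the Lebesgue density $\pi(d|x)$ is bounded away from zero. Put $\alpha:=p/(2m)$. Then
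$$\mathbb E\|\hat\theta^{ATE}-\theta_0^{ATE}\|_\infty\le C(\log n/n)^{\frac{c-\alpha}{2c}}.$$
3. Replace each use of Algorithm 2.1 by Algorithm D.1, which needs none of the exponents or constants. Then all the upper bounds above hold in the $O_p$ sense, after multiplication by $(\log\log n)^2$.

The orthogonality in part 1 is qualitative overlap. It says that an element of $\mathcal H$ that vanishes almost surely has zero treatment effect.

## 3 Examples

**Euclidean treatment.** Let $\mathcal D\subset\mathbb R^p$ be bounded, with a Gaussian or Matérn kernel. The feature map is Hölder continuous, so its entropy numbers decay exponentially and every $a_1$ is admissible. The dose response rate is then $n^{-(c-1)/(2c)}$, for any covariate space and any design. At $c=2$ this is $n^{-1/4}$, against $n^{-1/6}$ in [16] and $n^{-1/(4+2/b)}$ in [17].

**Infinite-dimensional treatment.** Take $c=2$, $b=b_1=2$, and $a_1=1/3$. The exponent is $1/6$ in [16] and $1/5$ in [17]. No linear plug-in can exceed $3/13$, while the minimax exponent is $1/4$.

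## 4 Conclusion

In the model of [16], the optimal uniform rates are set by smoothness and by the arguments of the causal function. Some questions remain. In the two boundary cases of Section 2.5 we determine the exponent but not the exact rate. For infinite-dimensional treatments our nets may be exponentially large, unless evaluation is restricted to a finite list of values. We do not treat confidence bands, and we have not tested the estimator numerically.

## A Algorithm derivation

Let $\Phi u:=(u(W_i))_{i\le n}$. Then $\hat T=\Phi^*\Phi/n$, the kernel matrix is $K=\Phi\Phi^*$, and $\Phi f(\hat T)=f(K/n)\Phi$ for every function $f$. An increment $u$ at level $j$ therefore contributes $n^{-1}Y^\top q_j(K/n)\Phi u$ to the estimate. Its squared seminorm is $n^{-1}(\Phi u)^\top p_j(K/n)\Phi u$, where $p_j(t):=h_j(t)^2/t$ and $p_j(0):=0$.

Only the vectors $\Phi\hat\psi_z$ are needed. For ATE they equal $\frac1n\sum_iK_{Dd}\odot K_{Xx_i}$, where $\odot$ is the element-wise product. On a list of $N$ evaluation points the nets can stop at $N+1$ points, so the cost is polynomial in $n$ and $N$.

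Denote the covering radius of the level $j$ net by
$$\hat e_j:=\sup_z\|h_j(\hat T)\{\hat\psi_z-\Pi_j(z)\}\|.$$
One more greedy step would produce $N_j+1$ points at mutual distance at least $\hat e_j/2$. In any cover by $N_j$ balls, two of them share a ball. Hence
$$\hat e_j\le4\,\epsilon_{2^j}(h_j(\hat T)\hat\Psi).\tag{1}$$
Checking $t\le\lambda_j$ and $t>\lambda_j$ separately also gives, for $0\le\sigma\le s$,
$$h_j\le\sqrt2\,h_{j-1},\qquad h_j(t)\le\lambda_j^{s-\sigma}t^\sigma,\qquad h_j(t)\le\sqrt2\,\lambda_j^{c/2}(t+\lambda_j)^{-1/2}.\tag{2}$$

## B Consistency proof

Put $\eta:=(\log n)^2/n$, $S:=T+\eta$, and $\hat S:=\hat T+\eta$. We take $n$ larger than a constant, so that in particular $\eta\le\lambda_0$. Smaller $n$ are absorbed into $C$. Operators carry the operator norm. We use the Löwner-Heinz inequality [7]: if $0\preceq P\preceq Q$, then $P^t\preceq Q^t$ for $0\le t\le1$.

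### B.1 Probability

We quote two concentration inequalities on separable Hilbert spaces.

**Proposition B.1** ([15, Theorem 3.5]). If $\xi_i$ are independent centered vectors with $\|\xi_i\|\le L_i$, then
$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_iL_i^2}\Big).$$

**Proposition B.2** ([20, Theorem 7.7.1], [13, Section 3.2]). Let $\xi_i$ be i.i.d. centered self-adjoint Hilbert-Schmidt operators with $\|\xi_i\|\le L$ and $\mathbb E\xi_i^2\preceq Q$, where $Q\neq0$ has finite trace. Put $\beta:=\log\{8\operatorname{tr}Q/(\delta\|Q\|)\}$. With probability at least $1-\delta$,
$$\Big\|\frac1n\sum_i\xi_i\Big\|\le C\Big(\frac{L\beta}{n}+\sqrt{\frac{\|Q\|\beta}{n}}\Big).$$

**Proposition B.3** (Design event). There is an event $\Omega$, determined by $W_1,\dots,W_n$ and of probability at least $1-n^{-2}$, on which

1. $\frac12S\preceq\hat S\preceq\frac32S$;
2. $\|S^su\|\le C(\|\hat S^su\|+\sqrt\eta\|u\|)$ for all $u$, and likewise with $S$ and $\hat S$ exchanged.

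*Proof.* Let $B_\lambda:=(T+\lambda)^{-1/2}(\hat T-T)(T+\lambda)^{-1/2}$. Apply Proposition B.2 with $L=1/\lambda$, $\delta=n^{-3}$, and $Q=\lambda^{-1}\{T(T+\lambda)^{-1}+u_0\otimes u_0\}$, where $u_0$ is any unit vector. Then $\|Q\|\in[1/\lambda,2/\lambda]$ and $\operatorname{tr}Q/\|Q\|\le1+1/\lambda$. A union bound gives $\|B_\lambda\|\le\frac14\sqrt{\eta/\lambda}$ at all points $\lambda=2^l\eta\le1$, $l\ge0$. Since $\|B_\lambda\|$ is nonincreasing in $\lambda$,
$$\|B_\lambda\|\le\tfrac12\sqrt{\eta/\lambda}\qquad\text{for all }\eta\le\lambda\le1 .$$
Taking $\lambda=\eta$ proves part 1. Taking $\lambda=1$ gives $\|\hat T-T\|\le\sqrt\eta$.

For $s\le1/2$, part 2 follows from part 1 and Löwner-Heinz. For $s>1/2$ we show that $\|\hat S^s-S^s\|\le C\sqrt\eta$. For $\lambda\ge\eta$,
$$\|(T+\lambda)^{-1}-(\hat T+\lambda)^{-1}\|\le\sqrt\eta\,\min(\lambda^{-3/2},\lambda^{-2}).$$
Indeed, the left side is at most $2\|B_\lambda\|/\lambda$ when $\lambda\le1$, and it is always at most $\|\hat T-T\|/\lambda^2$. If $1/2<s<1$, then
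$$\hat S^s-S^s=\frac{\sin\pi s}{\pi}\int_0^\infty t^s\{(S+t)^{-1}-(\hat S+t)^{-1}\}\,dt,$$
and $t^s\min(t^{-3/2},t^{-2})$ is integrable, which proves the claim. The case $s=1$ is immediate. If $s>1$, write $s=ms'$ with $m$ an integer and $s'\in(1/2,1]$. Then use $\|P^m-Q^m\|\le m\max(\|P\|,\|Q\|)^{m-1}\|P-Q\|$. □

Define the norm $\nu(u):=\sqrt\eta\,\|u\|+\eta^{c/2}\|S^{-1/2}u\|$. It satisfies $\nu(u)\le(\sqrt\eta+\eta^s)\|u\|$.

**Proposition B.4** (Comparison). On $\Omega$, for all $u$, $\lambda>0$, and $j$,

1. $\|T^s1\{\hat T\le\lambda\}u\|\le C\{\|\hat T^s1\{\hat T\le\lambda\}u\|+\nu(u)\}$;
2. $\|h_j(\hat T)u\|\le C\{\|h_j(T)u\|+\nu(u)\}$.

*Proof.* Considering $t\ge\eta$ and $t<\eta$ separately shows that
$$(t+\eta)^s\le C\{t^s+\eta^{c/2}(t+\eta)^{-1/2}\}.\tag{3}$$
For part 1, let $v:=1\{\hat T\le\lambda\}u$. By Proposition B.3 and (3),
$$\|T^sv\|\le\|S^sv\|\le C\{\|\hat T^sv\|+\eta^{c/2}\|\hat S^{-1/2}v\|+\sqrt\eta\|u\|\}.$$
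Moreover $\|\hat S^{-1/2}v\|\le\|\hat S^{-1/2}u\|\le\sqrt2\|S^{-1/2}u\|$.

For part 2, let $v:=1\{T\le\lambda_j\}u$ and $w:=u-v$. The same argument, with $T$ and $\hat T$ exchanged, gives
$$\|h_j(\hat T)v\|\le\|\hat S^sv\|\le C\{\|T^sv\|+\nu(u)\},$$
and $\|T^sv\|\le\|h_j(T)u\|$. By (2) and $\lambda_j\ge\eta$,
$$\|h_j(\hat T)w\|\le\sqrt2\,\lambda_j^{c/2}\|\hat S^{-1/2}w\|\le2\lambda_j^{c/2}\|S^{-1/2}w\|\le2\|h_j(T)u\|.\qquad\square$$

### B.2 Regression

We analyze every use of Algorithm 2.1 at once. Let $Y$ lie in the unit ball of a separable Hilbert space, with $\mathbb E[Y|W]=G^*T^s\phi(W)$ and $\|G\|^2\le\zeta$. The target is $\theta_0(z):=G^*T^s\psi_z$, where $\|\psi_z\|\le1$. Let $\mathcal F$ be generated by $W_1,\dots,W_n$ and by any data independent of the sample. Assume that each $\hat\psi_z$ is $\mathcal F$-measurable. Define
$$\Psi:=\{0\}\cup\{\psi_z\},\qquad e_j:=\epsilon_{2^j}(h_j(T)\Psi),\qquad\Delta:=\sup_z\|\hat\psi_z-\psi_z\|,$$
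$$\nu_n:=\sqrt\eta+\eta^{c/2}\sup_z\|S^{-1/2}\psi_z\|,\qquad\hat\nu:=\sqrt\eta+\eta^{c/2}\sup_z\|\hat S^{-1/2}\hat\psi_z\|.$$

**Theorem B.1** (Chaining bound).

1. On $\Omega$, for $x\ge1$, with probability at least $1-e^{-x}$ given $\mathcal F$,
$$\sup_z\|\hat\theta(z)-G^*T^s\hat\psi_z\|\le C\Big(\sqrt x\sum_{j=0}^J\hat e_j+\hat\nu\log n\Big).$$
This remains true, with the same $C$, if $\hat\theta,\hat e_j,\hat\nu$ are computed with any exponent $c'\in(1,c]$.
2. On $\Omega$, $\ \sum_j\hat e_j+\hat\nu\log n\le C(\sum_je_j+\nu_n\log n+\Delta)$.
3. $\mathbb E\|\hat\theta-\theta_0\|_\infty\le C(\sum_je_j+\nu_n\log n+\mathbb E\Delta)$.

*Proof.* **Part 1.** Let $u_j(z):=\Pi_j(z)-\Pi_{j-1}(z)$. It takes at most $N_jN_{j-1}\le\exp(2^{j+1})$ values. By (2),
$$\|h_j(\hat T)u_j(z)\|\le\ell_j:=\hat e_j+\sqrt2\,\hat e_{j-1}.$$
Put $\xi_i:=Y_i-\mathbb E[Y_i|W_i]$ and $\omega_{ij}(z):=n^{-1}\langle\phi(W_i),q_j(\hat T)u_j(z)\rangle$. Since $\hat Tq_j(\hat T)=1\{\hat T>\lambda_j\}$,
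$$G^*T^s\hat\psi_z-\hat\theta(z)=G^*T^s\{\hat\psi_z-\Pi_J(z)\}+\sum_{j=1}^JG^*T^s1\{\hat T\le\lambda_j\}u_j(z)-\sum_{j=1}^J\sum_{i=1}^n\omega_{ij}(z)\xi_i .$$

We have $1\{\hat T\le\lambda_J\}=I$, and $\nu\le C\hat\nu$ on $\hat\Psi-\hat\Psi$. Proposition B.4(1) therefore bounds the first two terms by $C(\sum_j\hat e_j+\hat\nu\log n)$.

For the last term, $n\lambda_j^c=2^j$ gives
$$\sum_i\omega_{ij}(z)^2=n^{-1}\|\hat T^{1/2}q_j(\hat T)u_j(z)\|^2\le2^{-j}\ell_j^2 .$$
Given $\mathcal F$, the $\xi_i$ are independent and centered, with norm at most 2. By Proposition B.1, each value of $\|\sum_i\omega_{ij}(z)\xi_i\|$ exceeds $\sqrt{8(2+x)}\,\ell_j$ with probability at most $2\exp\{-2^j(2+x)\}$. Summing over values and levels bounds the failure probability by $2\sum_{j\ge1}e^{-2^jx}\le e^{-x}$.

With an exponent $c'\le c$, the noise bound is unchanged. The bias bound still applies, because $t^s\le t^{(c'-1)/2}$ on $[0,1]$ and $\eta^{c/2}\le\eta^{c'/2}$.

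**Part 2.** Treat $0$ as one more index, with $\hat\psi=\psi=0$. A cover of $h_j(T)\Psi$ by $N_j$ balls of radius $t>e_j$ partitions the indices into $N_j$ cells. For $z,z'$ in one cell, Proposition B.4(2) and $h_j\le\lambda_j^s$ give
$$\|h_j(\hat T)(\hat\psi_z-\hat\psi_{z'})\|\le C(t+\nu_n)+2\lambda_j^s\Delta .$$
By (1), $\hat e_j\le C(e_j+\nu_n+\lambda_j^s\Delta)$. Now sum over $j$, using $\sum_j\lambda_j^s\le C$, $\ \hat\nu\le C\nu_n+\eta^s\Delta$, and $\eta^s\log n\le C$.

**Part 3.** On $\Omega$, integrate part 1 over $x$, apply part 2, and use $\|G^*T^s(\hat\psi_z-\psi_z)\|\le\sqrt\zeta\Delta$. On every sample, $\|\hat\theta(z)\|\le\sum_{i,j}|\omega_{ij}(z)|\le C\sqrt n$. The complement of $\Omega$ thus contributes at most $Cn^{-3/2}$. □

Because $s/c<\min(s,1/2)$, the remainder always satisfies
$$\nu_n\log n\le(\sqrt\eta+\eta^s)\log n\le Cn^{-s/c}\le C\rho_n(c,b,a).\tag{4}$$

### B.3 Entropy

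Put $\sigma_*:=\min(s,1/2)$.

**Proposition B.5** (Removing the covariates). Let $u\in\mathcal H_{\mathcal D}$, and let $w$ lie in the unit ball of the product of the other factors of $\mathcal H$. For $0\le\sigma\le\sigma_*$,
$$\|h_j(T)(u\otimes w)\|\le\lambda_j^{s-\sigma}\|T_1^\sigma u\|.$$
The same holds for the factor $\mathcal H_{\mathcal V}$, with $T_2$.

*Proof.* The rank one operator $\phi(W)\otimes\phi(W)$ is the tensor product of $\phi(D)\otimes\phi(D)$ with a positive operator of norm at most one. Taking expectations gives $T\preceq T_1\otimes I$, whatever the dependence between treatment and covariates. By Löwner-Heinz, $T^{2\sigma}\preceq T_1^{2\sigma}\otimes I$. Now use the second inequality in (2). □

**Proposition B.6** (Entropy sums).

1. Let $P$ be a positive compact operator with $i$-th eigenvalue at most $Ai^{-b}$, and let $\epsilon_k(B)\le Ck^{-a}$. Then $\epsilon_k(P^\sigma B)\le C_\sigma k^{-a-b\sigma}$ for each $\sigma\ge0$.
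2. For $b\ge1$ and $a\ge0$, define $t_j(b,a):=\min_{\sigma\in\{0,\sigma_*\}}\lambda_j^{s-\sigma}2^{-j(a+b\sigma)}$. Then $\sum_{j=0}^Jt_j(b,a)\le C\rho_n(c,b,a)$.

*Proof.* By [2, Proposition 1.3.2], an ellipsoid with semi-axes $\alpha_1\ge\alpha_2\ge\cdots$ has
$$\epsilon_k\le6\sup_i2^{-(k-1)/i}(\alpha_1\cdots\alpha_i)^{1/i}.$$
For the image of the unit ball under $P^\sigma$, this is at most $C_\sigma k^{-b\sigma}$. Cover $B$ by $2^{k-1}$ balls, and cover the image of each by $2^{k-1}$ balls. This bounds $\epsilon_{2k-1}(P^\sigma B)$ and proves part 1.

For part 2, write $k=2^j$ and $k_*:=n^{1/(bc+1)}$. The two expressions in $t_j$ agree at $k=k_*$, where both equal $k_*^{-a-bs}$.

For $k>k_*$ take $\sigma=\sigma_*$. The power of $k$ is then $(s-\sigma_*)/c-b\sigma_*-a$. It is negative: this is clear if $\sigma_*=s$, and otherwise $(s-\sigma_*)/c<1/2\le b\sigma_*$. These terms therefore sum to at most $Ck_*^{-a-bs}$.

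For $k\le k_*$ take $\sigma=0$, which gives $n^{-s/c}k^{s/c-a}$. These terms sum to at most $Cn^{-s/c}$ if $a>s/c$, at most $Cn^{-s/c}\log n$ if $a=s/c$, and at most $Ck_*^{-a-bs}$ if $a<s/c$. Finally, $n^{-r(c,b,a)}=\max(n^{-s/c},k_*^{-a-bs})$. □

### B.4 Mean embeddings

**Theorem B.2** (Embedding rates). The estimators in Algorithm 2.2 satisfy

1. $\mathbb E\|\hat\mu_x-\mu_x\|\le n^{-1/2}$, and likewise for $\tilde\mu_x$ with $\tilde n$;
2. $\mathbb E\sup_d\|\hat\mu_x(d)-\mu_x(d)\|\le C\rho_n(c_1,b_1,a_1)$;
3. $\mathbb E\sup_v\|\hat\mu_x(v)-\mu_x(v)\|\le C\rho_n(c_2,b_2,a_2)$.

*Proof.* Part 1 follows from the variance of a sample mean. For part 2, apply Theorem B.1 with outcome $\phi(X)$, regressor $D$, exponent $c_1$, and $\hat\psi_d=\psi_d=\phi(d)$. Then $\Delta=0$. By (2) and Proposition B.6(1), $e_j\le Ct_j(b_1,a_1)$, with $t_j$ computed at $c_1$. Proposition B.6(2) and (4) give the rate. Projection onto the unit ball cannot increase the error, since $\|\mu_x(d)\|\le1$. Part 3 is the same with $V$ in place of $D$. □

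### B.5 Target parameters

*Proof of Theorem 2.2.* The estimated embeddings do not involve the outcomes $Y_i$, so Theorem B.1 applies. Theorem B.2 bounds $\mathbb E\Delta$, and (4) bounds the remainder. It remains to bound $\sum_je_j$. We have $e_0+e_1\le\lambda_0^s+\lambda_1^s\le Cn^{-s/c}$, so take $j\ge2$.

**CATE.** Change the three factors of $\psi_{d,v}$ one at a time. By Proposition B.5 and Assumption 2.3, for any $\sigma,\sigma'\in\{0,\sigma_*\}$,
$$\begin{aligned}\|h_j(T)(\psi_{d,v}-\psi_{\bar d,\bar v})\|\le{}&\lambda_j^{s-\sigma}\|T_1^\sigma\{\phi(d)-\phi(\bar d)\}\|+\lambda_j^{s-\sigma'}\|T_2^{\sigma'}\{\phi(v)-\phi(\bar v)\}\|\\&+\sqrt\zeta\,\lambda_j^s\|T_2^{s_2}\{\phi(v)-\phi(\bar v)\}\|.\end{aligned}$$
Cover each of $T_1^\sigma\phi(\mathcal D)$, $T_2^{\sigma'}\phi(\mathcal V)$, and $T_2^{s_2}\phi(\mathcal V)$ by $N_{j-2}$ balls. The common refinement, with one more cell for the origin, has at most $N_{j-2}^3+1\le N_j$ cells. Proposition B.6(1) gives
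$$e_j\le C\{t_j(b_1,a_1)+t_j(b_2,a_2)+\lambda_j^s2^{-jq}\},\qquad q:=a_2+b_2s_2 .$$
Proposition B.6(2) handles the first two terms. If $q>s/c$, the third sums to at most $Cn^{-s/c}$. Otherwise it sums to at most $Cn^{-q}\log n$. This is at most $C\rho_n(c_2,b_2,a_2)$, because $r(c_2,b_2,a_2)\le q/(b_2c_2+1)<q$.

**ATT.** The factors are $\phi(d')$ and $\mu_x(d)$. The same argument gives $e_j\le C\{t_j(b_1,a_1)+\lambda_j^s2^{-j(a_1+b_1s_1)}\}$, which is summed in the same way.

**ATE and DS.** Only the factor $\phi(d)$ varies, so $e_j\le Ct_j(b_1,a_1)$.

For the final claim, $\psi_z$ is a Lipschitz function of the features of its arguments, so $\epsilon_k(\Psi)\le Ck^{-a}$. Then (2) and Proposition B.6(1), with $P=T$, give $e_j\le Ct_j(b,a)$. □

## C Optimality proof

### C.1 Testing

**Proposition C.1.** For any design and any vectors $\psi_z$ in the unit ball, $\mathcal R_n\ge C^{-1}\max_{j\le J}e_j$. The bound holds even if $Y\in\{-1,1\}$ and $|\gamma_0|\le1/3$.

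*Proof.* Let $j$ attain the maximum $e$, which we may take to be positive. Put $B:=h_j(T)\Psi$. Then $B$ contains $N_j+1$ points at mutual distance greater than $e/2$, since otherwise $N_j$ balls of radius $e/2$ would cover it.

If $j\ge1$, then (2) and $e_{j-1}\le e$ show that $N_{j-1}$ balls of radius $2e$ cover $B$. If $j=0$, one such ball does. In either case some ball of radius $2e$, with center $u_0$, contains separated points $u_1,\dots,u_M$, where $M\ge\max(2,2^{2^{j-1}})$.

Set $v_l:=(u_l-u_0)/(2e)$, $\ t_0:=\min(\sqrt\zeta,1/3)$, and $\gamma_l:=t_0h_j(T)v_l$. Since $\|v_l\|\le1$ and $h_j(t)\le t^s$, each $\gamma_l$ satisfies the source condition and $|\gamma_l|\le1/3$. For $l\ne l'$, the corresponding targets satisfy
$$\|\theta_l-\theta_{l'}\|_\infty=t_0\sup_{u\in B}|\langle v_l-v_{l'},u\rangle|\ge\frac{t_0}2\langle v_l-v_{l'},u_l-u_{l'}\rangle\ge\frac{t_0e}{16}.$$

Let $P_l$ be the law of the sample when $Y\in\{-1,1\}$ has regression $\gamma_l$. Let $P_*$ be its law when the regression is zero. Since $th_j(t)^2\le2^j/n$,
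$$\mathbb E_*(dP_l/dP_*)^2=\{1+\mathbb E\gamma_l(W)^2\}^n\le\exp(2^j/9)\le M^{1/2}.$$
For any test $\hat l$, two applications of Cauchy-Schwarz give
$$\frac1M\sum_lP_l(\hat l=l)\le M^{-3/4}\sum_lP_*(\hat l=l)^{1/2}\le M^{-1/4}\le2^{-1/4}.$$
Taking $\hat l$ to index the target nearest to $\hat\theta$ yields $\mathcal R_n\ge(1-2^{-1/4})t_0e/32$. □

### C.2 A family of hard problems

Fix $b\ge1$, $a\ge0$, and an integer $m\ge1$. Put $L:=\log_2(2m)\le m$. With $\mathbf e_i$ the coordinate vectors of $\mathbb R^m$, define
$$\mathcal D:=\{0\}\cup\{\pm L^{-a}\mathbf e_i:i\le m\}\cup\{\pm m^{-a-1/2}\}^m,\qquad\phi(d):=\kappa(1,d),\qquad\kappa:=4^{-a}2^{-b}.$$
We have $\epsilon_k(\mathcal D)\le4^ak^{-a}$, by three cases:

- If $k<L+2$, one ball of radius $L^{-a}$ covers $\mathcal D$.
- If $L+2\le k<m+3$, use balls of radius $m^{-a}$ around $0$ and the $2m$ axis points.
- If $k\ge m+3$, every point can be a center.

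Take $0<\tau<\min(m^{-b},L^{-2a}/m)$. Mixing the uniform laws on the three parts of $\mathcal D$ gives a law of full support with $\mathbb ED=0$ and $\mathbb EDD^\top=\tau I$. Then $T_1=\kappa^2\operatorname{diag}(1,\tau I)$, and Assumption 2.4 holds with exponents $(b,a)$.

Let $X,U\in\{-1,1\}$ be independent given $D$, with conditional means $\mu(D)$ and $f(D)$ bounded by $1/3$ in absolute value. Set $Y:=XU$, and give $X$ the kernel $xx'$. Assumption 2.1 holds with $Y^{(d)}=XU^{(d)}$, where the signs $U^{(d)}$ have mean $f(d)$ and are independent of $(D,X)$.

Here $\mathcal H\cong\mathcal H_{\mathcal D}$ and $T=T_1$, whatever $\mu$ is. Assumption 2.3 says exactly that $f$ and $\mu$ satisfy source conditions of orders $c$ and $c_1$ with respect to $T_1$. A small constant function $\varepsilon_0>0$, not depending on $m$ or $\tau$, satisfies both. The targets are
$$\theta_0^{ATE}(d)=f(d)\,\mathbb EX,\qquad\theta_0^{DS}(d)=f(d)\,\mathbb E_{\tilde{\mathbb P}}X,\qquad\theta_0^{ATT}(d,d')=f(d')\mu(d).$$

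### C.3 Lower bounds

*Proof of Theorem 2.3.* We reduce each term to a regression problem.

- If $\mu\equiv\varepsilon_0$ and $\tilde{\mathbb P}=\mathbb P$, the covariates are independent noise. Estimating ATE, DS, or ATT then amounts to estimating $f$ from $(D_i,U_i)$. The same is true of CATE with a constant $V$.
- If $f\equiv\varepsilon_0$, estimating ATT amounts to estimating $\mu$ from $(D_i,X_i)$.
- For the other two CATE terms, make the treatment constant and let $V$ play the role of $D$. The target is $f(v)\mu(v)$, and either factor may be held at $\varepsilon_0$.

It thus suffices to bound the sup-norm risk of regressing a sign on $D$, under a source condition whose order we again call $c$. Apply Proposition C.1 with $\psi_d=\phi(d)$.

First take $m=1$ and $\tau=n^{-1/c}/2$. The points $d=\pm1$ give $e_0\ge\kappa h_0(\kappa^2\tau)\ge C^{-1}n^{-s/c}$. This settles the case $a\ge s/c$.

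Next suppose $b>1$ or $a=0$. Take $k=2^j\asymp n^{1/(bc+1)}$ with $j\le J$, $\ m=8k$, and $\tau=\varepsilon m^{-b}$. A small constant $\varepsilon$ makes $\tau$ admissible for all $m$. By the Varshamov-Gilbert bound [21, Lemma 2.9], the cube has $2^k>N_j$ vertices at mutual Hamming distance at least $m/8$. Their Euclidean distances are at least $m^{-a}/\sqrt2$. Since $\tau\asymp\lambda_j\asymp k^{-b}$,
$$e_j\ge C^{-1}h_j(\kappa^2\tau)\,m^{-a}\asymp k^{-bs-a}\asymp n^{-\frac{bs+a}{bc+1}}.$$
This proves part 1. Part 2 follows because the class with $b=1$ contains every class with $b>1$, and $r$ is continuous in $b$.

For part 3, fix $\mathbb P$ with $f\equiv\varepsilon_0$, and let $\mathbb E_{\tilde{\mathbb P}}X=\pm\tilde n^{-1/2}/3$. Relative to mean zero, both likelihood ratios have second moment at most $e^{1/9}$. The testing step of Proposition C.1 then applies with $M=2$. □

*Proof of Theorem 2.4.* Use the family above with $(b,a)=(b_1,a_1)$, $\ \mu\equiv\varepsilon_0$, $\ m\asymp n^{1/(bc+1-2a)}$, and $\tau=\varepsilon m^{-b}$. Elements of $\mathcal H_{\mathcal D}$ are affine functions. An affine function with slope $\beta$ has sup-norm at least
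$$\max\{L^{-a}\|\beta\|_{\ell^\infty},\ m^{-a-1/2}\|\beta\|_{\ell^1}\}.\tag{5}$$
For a linear plug-in, $\hat\theta/\varepsilon_0$ has slope $\hat\beta_i=\sum_{l=1}^nw_{li}U_l$, with weights determined by the design. Let $R$ be its worst-case risk as an estimator of $f$.

For a small constant $\varepsilon_1$, each function $f(d)=\varepsilon_1\tau^sd_i$ is admissible. Put $B_i:=\sum_lw_{li}D_{li}$. Conditional Jensen and (5) give $R\ge\varepsilon_1\tau^sL^{-a}\,\mathbb E|B_i-1|$.

Suppose $R\le\varepsilon_1\tau^sL^{-a}/8$. By Markov's inequality, for each $i$, with probability at least $1/2$ we have both $B_i\ge1/2$ and $\sum_lD_{li}^2\le4n\tau$. On this event Cauchy-Schwarz gives $\sum_lw_{li}^2\ge1/(16n\tau)$.

The law of the design does not depend on $f$. At $f=0$ the $U_l$ are independent uniform signs, so Khintchine's inequality gives $\mathbb E|\hat\beta_i|\ge C^{-1}(n\tau)^{-1/2}$. By (5),
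$$R\ge C^{-1}m^{1/2-a}(n\tau)^{-1/2}\asymp m^{-bs}.$$
Whether or not the supposition holds, $R\ge C^{-1}m^{-bs}L^{-a}$, which is the claimed bound.

Finally, $r'=bs/(bc+1-2a)$ is less than $s/c$ because $a<1/2$. It is also less than $(bs+a)/(bc+1)$, which is a weighted average of $r'$ and $1/2$ with positive weights. □

## D Tuning and adaptation

### D.1 Unknown smoothness

**Algorithm D.1** (Exponent tuning).

1. Run Algorithm 2.1 for each $c'$ in the increasing grid $\{1+l/\log n:1\le l\le(\log n)^2\}$. Call the output $\hat\theta_{c'}$.
2. Compute $M(c'):=(\log\log n)(\sum_j\hat e_j+\hat\nu\log n)$ with exponent $c'$.
3. Find the longest initial segment of the grid on which every pair satisfies $\|\hat\theta_{c'}-\hat\theta_{c''}\|_\infty\le M(c')+M(c'')$.
4. Return the estimate in that segment with the smallest $M(c')$.

*Proof of Theorem 2.5(3).* Let $n$ be large, and let $c^-$ be the largest grid point not exceeding $c$. Apply Theorem B.1(1) with $x=3\log\log n$, and take a union bound over the grid. With probability tending to one, every $\hat\theta_{c'}$ with $c'\le c$ is uniformly within $M(c')$ of $G^*T^s\hat\psi_z$. The segment then contains $c^-$, so the returned estimate has error at most $3M(c^-)+\sqrt\zeta\Delta$.

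Let $h_j^-$ and $s^-$ correspond to $c^-$, so that $s-s^-\le1/(2\log n)$. For $n^{-2/s}\le t\le1$ we have $t^{s^-}\le e^{1/s}t^s$. For smaller $t$ we have $t^{s^-}\le t^{s/2}\le1/n$. Hence $h_j^-\le Ch_j+1/n$ on $[0,1]$. Also $\eta^{c^-/2}\le C\eta^{c/2}$. With (1), these give $M(c^-)\le CM(c)$.

By Theorem B.1(2), the error is at most $C\log\log n$ times $\sum_je_j+\nu_n\log n+\Delta$, with probability tending to one. Each effect uses the algorithm at most twice, which gives the factor $(\log\log n)^2$. □

### D.2 Favorable designs

*Proof of Theorem 2.5(1).* Proposition C.1 gives $\sum_je_j\le Cn^{-r}\log n$. By Theorems B.1 and B.2, it remains to bound $\nu_n$.

Since $0\in\Psi$, we have $\sup_z\|h_0(T)\psi_z\|\le2e_0\le Cn^{-r}$ at every sample size. Given $\lambda\in(0,1]$, use this at a sample size of order $\lambda^{-c}$. Then $h_0\asymp\lambda^s$ on $(\lambda/2,\lambda]$, so
$$\|1\{\lambda/2<T\le\lambda\}\psi_z\|\le C\lambda^{cr-s}.$$
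If $cr\le s$, then $\nu_n\le\sqrt\eta+\eta^s\le\sqrt\eta+\eta^{cr}$. Otherwise $0<2(cr-s)<1$. Because $\psi_z\perp\ker T$,
$$\|S^{-1/2}\psi_z\|^2\le C\sum_{l\ge0}\frac{2^{-2l(cr-s)}}{2^{-l}+\eta}\le C\eta^{2(cr-s)-1}.$$
In both cases $\nu_n\le\sqrt\eta+C\eta^{cr}=o(n^{-r})$. □

*Proof of Theorem 2.5(2).* For $\gamma\in\mathcal H$, let $\bar\gamma(d):=\langle\gamma,\psi_d\rangle$. Then $\|\bar\gamma\|_{\mathcal H_{\mathcal D}}\le\|\gamma\|$. Jensen's inequality and the density bound give $\|\bar\gamma\|_{L^2([0,1]^p)}\le C\|T^{1/2}\gamma\|$. The Gagliardo-Nirenberg inequality $\|f\|_\infty\le C\|f\|_{L^2}^{1-\alpha}\|f\|_{\mathcal H_{\mathcal D}}^\alpha$ then yields
$$|\langle\gamma,\psi_d\rangle|\le C\|T^{1/2}\gamma\|^{1-\alpha}\|\gamma\|^\alpha\le C\lambda^{-\alpha/2}\|(T+\lambda)^{1/2}\gamma\|.$$
Thus $\|(T+\lambda)^{-1/2}\psi_d\|\le C\lambda^{-\alpha/2}$ for all $\lambda>0$. By (2), $e_j\le C(2^j/n)^{(c-\alpha)/(2c)}$.

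By Sobolev embedding the feature map is Hölder continuous, so also $e_j\le C\exp(-2^j/C)$. Use the first bound while $2^j$ is below a large multiple of $\log n$, and the second afterwards. This gives $\sum_je_j\le C(\log n/n)^{(c-\alpha)/(2c)}$.

The terms $\nu_n\log n\le C(\sqrt\eta+\eta^{(c-\alpha)/2})\log n$ and $\mathbb E\Delta\le n^{-1/2}$ are of smaller order. Theorem B.1(3) completes the proof. □
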